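# What does the dispersion function of a hierarchical Pólya tree estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models for related densities are often fitted in order to learn where in the sample space the densities differ. The Hierarchical Adaptive Pólya Tree of Christensen and Ma reports this through a dispersion function. We find the limit of that function as the number of samples grows, allowing small or large samples and an untruncated tree. If the sample densities have Hölder exponent above 1/2, the posterior is inconsistent wherever the true coefficient of variation has non-zero slope, apart from a set of Hausdorff dimension zero. The exponent 1/2 is sharp on the dyadic Hölder scale. For small variation around the prior mean, the model estimates the Littlewood–Paley square function of the random density in place of its variance. It then recovers the total dispersion but can rank locations in exactly the wrong order. We determine the largest fraction of the total that it can misplace, which is about 0.80.

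## 1. Introduction

When many related samples are observed, the variation among their distributions may matter more than any one of them. For densities this variation depends on location. The samples may agree closely in one region and disagree in another, and an analyst would like to know which region is which.

Christensen and Ma (2020) introduced the Hierarchical Adaptive Pólya Tree (HAPT) with this goal among others. Building on the optional and adaptive Pólya trees of Wong and Ma (2010) and Ma (2017), they give every node of a recursive partition its own cross-sample concentration parameter. These parameters combine into a *dispersion function*, the variance or coefficient of variation of a sample density at each point. The consistency theorem in that paper concerns a fixed number of sample distributions. The dispersion function describes the population from which those distributions come, and can only be learned as their number grows. We ask whether it is learned.

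For smooth populations it is not. Smoothness forces the fitted variance of a split to decay faster than the length of its node. The fitted coefficient of variation then changes only by jumps, and cannot follow a target that has a slope. This conclusion applies to the simulation with which the dispersion function was introduced.

Section 2 sets out the model and relates our results to earlier work. Section 3 defines the candidate limit of the posterior, and Section 4 states the theorems. Examples follow in Section 5 and a discussion in Section 6.

## 2. Model

### 2.1. Reviewing the HAPT construction

Take $\Omega=(0,1]$ with the dyadic partition and a uniform prior mean. Any continuous prior mean with its quantile partition reduces to this case. A node $A$ of level $m$ has length $|A|=2^{-m}$ and children $A_\ell,A_r$. The fraction of its mass in $A$ that sample $i$ assigns to $A_\ell$ is modeled by
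$$\theta_i(A)\sim\mathrm{Beta}\big(\tau(A)\theta(A),\ \tau(A)\{1-\theta(A)\}\big),\qquad \theta(A)\sim\mathrm{Beta}\big(\nu(A)/2,\ \nu(A)/2\big),$$
conditionally independently over nodes and samples. Write
$$\rho(A)=1/\{1+\tau(A)\},\qquad \omega(A)=(\theta(A),\rho(A))\in(0,1)\times[0,1).$$
For $x\in A$, let $\theta_x(A)$ equal $\theta(A)$ if $x\in A_\ell$ and $1-\theta(A)$ otherwise.

Given all the $\omega(A)$, a new sample density has mean $q(x)$, variance $v(x)$ and coefficient of variation $\mathrm{cv}(x)=v(x)^{1/2}/q(x)$, where
$$q(x)=\prod_{A\ni x}2\theta_x(A),\qquad \log\{1+\mathrm{cv}(x)^2\}=\sum_{A\ni x}\log\Big\{1+\rho(A)\frac{1-\theta_x(A)}{\theta_x(A)}\Big\}.\tag{1}$$
From data $X$, Christensen and Ma compute the posterior means $\hat q(x)=E\{q(x)\mid X\}$ and $\hat v(x)=E\{v(x)\mid X\}$, and the ratio $\hat v^{1/2}/\hat q$.

### 2.2. Conditions on the prior

Each of $\nu$ and $\tau$ is driven by its own Markov tree of states $1,\dots,I$, and the two trees are independent. In a state $i<I$ the parameter is finite and is drawn from a law depending only on $i$. In state $I$ it is infinite. We assume the following throughout.

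**(P1)** The initial probabilities are positive. Each transition matrix has $\Gamma_{ij}>0$ exactly when $j\ge i$, and $\Gamma_{ii}\le1/2$ for $i<I$.

**(P2)** There are a $\tau$-state $J$ and a number $\rho_*\in[0,1]$ such that $\rho$ is bounded away from zero in states below $J$, and $\rho\le\rho_*$ in the remaining states. Either $J=I$ and $\rho_*=0$, or $\rho_*>0$ and state $J$ gives probability at least $c\epsilon^C$ to every subinterval of $[0,\rho_*]$ of length $\epsilon$.

Here and below $c$ and $C$ denote positive constants. The transition matrix of Christensen and Ma satisfies (P1) for every $\beta\ge0$. Condition (P2) covers three natural choices:

1. Full support for $\tau$ with polynomial tails, so that $J=1$ and $\rho_*=1$. We call such a prior *unrestricted*.
2. Disjoint intervals for $\tau$, the last being unbounded with a polynomial tail, so that $J=I-1$.
3. Bounded supports for $\tau$ in all the finite states, so that $J=I$.

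### 2.3. The population of densities

Let $p_1,\dots,p_k$ be independent copies of a random density $p$, with corresponding measure $P$. We observe $n$ independent points from each. The targets are
$$\bar p(x)=Ep(x),\qquad v_0(x)=\operatorname{Var}p(x),\qquad \mathrm{cv}_0=v_0^{1/2}/\bar p.$$
We let $k\to\infty$ with $2\le n\le k^C$, and with $n$ either fixed or tending to infinity. When $J=I$ we take $n$ fixed. Regularity is needed only on the node $B$ under study.

**(H)** There are constants $H,\alpha>0$ such that, almost surely, $|\log p|\le H$ on $B$ and $|\log p(x)-\log p(y)|\le H|A|^\alpha$ whenever $x,y$ lie in a node $A\subseteq B$.

Uniformly $\alpha$-Hölder densities that are bounded away from zero satisfy (H).

### 2.4. Comparison to existing results

Wang, Mao and Ma (2021) and Xu, Luo and Ma (2025) point out that independent splits restrict the covariance of a random distribution, and they propose correlated splits. That restriction does not settle our question, because the model is rich enough to represent the pointwise variance. For example, let $\theta\equiv1/2$ and let $V\ge0$ be continuous. Put $V_{-1}=0$ and $V_m=\min(\inf_AV,\ V_{m-1}+1/2)$ on each node $A$ of level $m$. Choosing $\log\{1+\rho(A)\}=V_m-V_{m-1}$ makes the sum in (1) equal to $V$.

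Castillo and Randrianarisoa (2022) obtain supremum-norm rates for an optional Pólya tree fitted to one sample. Nguyen (2016) lets the number of groups grow in a correctly specified hierarchical Dirichlet process. Concentration at a Kullback–Leibler projection goes back to Berk (1966); see also Kleijn and van der Vaart (2006). These results do not control the unbounded pointwise functionals in (1).

A linear relative of our problem arises when wavelet coefficients are modeled as independent (Morris and Carroll, 2006), an assumption known to average covariances over space (Pannekoucke et al., 2007). For our last theorem we adapt the Brownian approach to square functions of Davis (1976), which Wang (1991) developed for Hilbert-valued martingales, together with the usual smooth-fit method of optimal stopping.

## 3. Bayesian inference with many samples

Let $n_i(A)$ count the points of sample $i$ in $A$, and let $f_\omega(L\mid N)$ be the beta-binomial probability function with parameter $\omega$. After the sample densities are integrated out, the likelihood is $\prod_A\Lambda_A(\omega(A))$, where
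$$\Lambda_A(\omega)=\prod_{i=1}^k\frac{f_\omega\{n_i(A_\ell)\mid n_i(A)\}}{f_{(1/2,0)}\{n_i(A_\ell)\mid n_i(A)\}}.$$
Write $\vartheta(A)=P(A_\ell)/P(A)$ for the true random split, and $\beta_\omega$ for the $\mathrm{Beta}(\tau\theta,\tau(1-\theta))$ density. Define $\mathcal M(A)$ as the set of maximizers of
$$K_A(\omega)=\begin{cases}E\log f_\omega\{n_1(A_\ell)\mid n_1(A)\}&\text{if $n$ is fixed},\\ E\log\beta_\omega\{\vartheta(A)\}&\text{if }n\to\infty.\end{cases}$$
If $n\to\infty$ and $\vartheta(A)$ is non-random, set $\mathcal M(A)=\{(\vartheta(A),0)\}$ instead.

Finally, let $\mathcal L(x)$ be the set of pairs $(q^\dagger(x),v^\dagger(x))$ obtained from (1) by choosing $\omega(A)\in\mathcal M(A)$ at every node.

## 4. Theoretical results

All proofs are in the supplementary material. We first identify the limit.

**Theorem 1.** (Posterior limit) *Assume (H) with $B=\Omega$ and $\alpha>1/2$. Suppose that the prior is unrestricted, or that $J<I$ and $H$ is sufficiently small. Then, for every $x$,*
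$$E\big[\operatorname{dist}\{(q(x),v(x)),\ \mathcal L(x)\}\mid X\big]\to0\quad\text{in probability}.$$
*If $n=2$ or $n\to\infty$, then $\mathcal L(x)$ is a single point, and $(\hat q(x),\hat v(x))$ converges to it in probability.*

Call the posterior *consistent for the dispersion at $x$* if $\Pi\{|\mathrm{cv}(x)-\mathrm{cv}_0(x)|>\epsilon\mid X\}\to0$ in probability for all $\epsilon>0$. Consistency for the mean is defined in the same way, with $q(x)$ and $\bar p(x)$. Our main result holds for every prior in Section 2.2.

**Theorem 2.** (Inconsistency) *Assume (H) on a node $B$, with $\alpha>1/2$.*

*(a) Among the points of $B$ at which $\mathrm{cv}_0^2$ has a non-zero derivative, those at which the posterior is consistent for the dispersion form a set of Hausdorff dimension zero.*

*(b) If $\mathrm{cv}_0$ is continuous and the posterior is consistent for the dispersion on a dense subset of $B$, then $\mathrm{cv}_0$ is constant on $B$.*

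*(c) If $n\to\infty$, both statements also hold for the mean, with $\log Ep-E\log p$ in place of $\mathrm{cv}_0^2$.*

**Remark 1.** When Theorem 1 gives a single limit point, the estimate $\hat v^{1/2}/\hat q$ is consistent exactly where the posterior is, so Theorem 2 applies to it too. In the limit, level $m$ contributes to the sum in (1) a function with $2^{m+1}$ steps of height $O(4^{-\alpha m})$. For $\alpha>1/2$ the total variations are summable, and the limiting coefficient of variation is a pure jump function.

The smoothness condition cannot be weakened.

**Proposition 1.** (Sharpness of the exponent) *Let $n=2$ and let the prior be unrestricted. There is a population satisfying (H) on $\Omega$ with $\alpha=1/2$ and $\mathrm{cv}_0(x)^2=e^x-1$ for which the posterior is consistent for the dispersion at every point.*

To interpret the limit, consider small variation around the prior mean:
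$$p=1+\epsilon g,\qquad Eg(x)=0,\qquad \int g=0,\qquad |g(x)-g(y)|\le C|A|^\alpha\ \text{ for }x,y\in A,\tag{2}$$
with $\alpha>1/2$. Then $v_0(x)=\epsilon^2Eg(x)^2$. Let $g_A$ be the average of $g$ over $A$ and put $d_A=(g_{A_\ell}-g_{A_r})/2$. The dyadic square function $S$ of $g$ is given by
$$S(x)^2=\sum_{A\ni x}Ed_A^2 .$$

**Theorem 3.** (The square function) *Under (2), with $n\ge2$ fixed or $n\to\infty$,*
$$v^\dagger(x)=\epsilon^2S(x)^2+o(\epsilon^2)\quad\text{as }\epsilon\to0,$$
*uniformly over $x$ and over the elements of $\mathcal L(x)$.*

Here $H=O(\epsilon)$, so Theorem 1 applies for small $\epsilon$ whenever $J<I$. Parseval's identity gives $\int S^2=\int Eg^2$. To first order, therefore, HAPT recovers the total dispersion. Our last result says how much of that total it can put in the wrong place.

For $0<\xi<1/e$, let $a_\xi<1<b_\xi$ be the roots of $re^{-r}=\xi$, and define
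$$D(\xi)=\frac{\sqrt\xi}{2}\int_{a_\xi}^{b_\xi}e^{r/2}r^{-3/2}\,dr,\qquad \kappa=\frac1{\sup_\xi D(\xi)}.$$
Numerically $\kappa\approx0.80$, with the supremum near $\xi=0.023$.

**Theorem 4.** (Largest misplaced fraction) *For every $g$ in (2),*
$$\frac12\int\big|Eg(x)^2-S(x)^2\big|\,dx\le\kappa\int Eg(x)^2\,dx .$$
*The constant $\kappa$ is less than one. It is best possible, even for $g=Z\varphi$ with $Z$ a random sign and $\varphi$ infinitely differentiable.*

## 5. Examples

### 5.1. A random linear tilt

Let $g(x)=Z(2x-1)$, with $Z$ a random sign. The densities agree at the center and differ most at the ends, since $v_0(x)=\epsilon^2(2x-1)^2$. However, $|d_A|=|A|/2$, so $S^2\equiv1/3$. To first order HAPT finds no heterogeneity at all.

### 5.2. A reversed ranking

Let $g(x)=Z\cos\pi x$. For a node of length $h$ and center $z$,
$$|d_A|=\frac{2\{1-\cos(\pi h/2)\}}{\pi h}\,\sin\pi z .$$
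Thus $S^2$ is strictly increasing on $(0,1/2]$, while $v_0=\epsilon^2\cos^2\pi x$ is strictly decreasing there. Any two points of this interval are ranked in the wrong order once $\epsilon$ is small. The square function is largest at $x=1/2$, where all the sample densities coincide.

### 5.3. The original simulation

Christensen and Ma illustrate the dispersion function with random mixtures of Beta(2,2), Beta(1,12) and Beta(12,1). These satisfy (H) with $\alpha=1$ on every node whose closure lies in $(0,1)$. The function $\mathrm{cv}_0^2$ is rational and non-constant, so its derivative has finitely many zeros. By Theorem 2, the posterior is inconsistent for the dispersion everywhere outside a set of Hausdorff dimension zero. The fitted curve can still show the broad shape, as it does in their figure.

## 6. Discussion

The source of the error is visible in the identity $EP(A_\ell)^2=E\{P(A)^2\vartheta(A)^2\}$. HAPT treats the two factors on the right as independent. It retains the variance of the split, of order $|A|^{2\alpha}$, and drops its covariance with the mass already in the node, of order $|A|^\alpha$. For smooth densities the dropped term carries the slope of the dispersion function.

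The node counts do contain the missing information. For $A\ni x$, consider the standard pair-count estimate (compare Wu et al., 2013)
$$\frac{\sum_in_i(A)\{n_i(A)-1\}}{kn(n-1)|A|^2}-\Big\{\frac{\sum_in_i(A)}{kn|A|}\Big\}^2 .$$
The two averages are unbiased for the second and first moments of $P(A)/|A|$. Under (H) their variances are $O[k^{-1}\{1+(n|A|)^{-2}\}]$. The estimate is therefore consistent for $v_0(x)$ when $|A|\to0$ and $kn^2|A|^2\to\infty$, and it provides an inexpensive check on a fitted dispersion function.

We have treated one dimension and a fixed partition, and have not covered priors with $J=I$ when $n\to\infty$. The densities in Proposition 1 jump at dyadic points, and we do not know whether continuous ones could serve. Our results concern summaries of the population and do not contradict consistency for the individual sample distributions.

## Supplementary material

### S1: The likelihood at one node

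Fix a node $A\subseteq B$. For one sample, let $N$ and $L$ be the counts in $A$ and $A_\ell$, and put $y=L/N$. Given $p$ and $N$, we have $L\sim\mathrm{Bin}(N,\vartheta)$. By (H), $|\operatorname{logit}\vartheta|\le H|A|^\alpha$. Hence $\vartheta$ is bounded away from 0 and 1, and $|\vartheta-1/2|\le H|A|^\alpha/4$.

Write $t=1/\tau$ and $\tau_N=N\tau/(N+\tau)$, and let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. For $0<u<1/2$ and all $L$ we have the crude bound
$$f_\omega(L\mid N)\ge u^N\,\Pr{}_\omega\{u\le\theta_i(A)\le1-u\}.\tag{3}$$

**Lemma 1.** *Let $y\in[u,1-u]$. With constants depending only on $u$,*
$$Nf_\omega(L\mid N)\le C\tau_N^{1/2}\exp\{-2\tau_N(y-\theta)^2\}.\tag{4}$$
*If also $\theta\in[u,1-u]$ and $\tau\ge1$, then*
$$Nf_\omega(L\mid N)\ge c\,\tau_N^{1/2}\exp\{-C\tau_N(y-\theta)^2\}.\tag{5}$$
*Moreover $Nf_\omega(L\mid N)/\beta_\omega(y)\to1$ as $N\to\infty$, uniformly over such $y$, all $\theta$ and bounded $\tau$.*

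*Proof.* Put $h=(\tau\theta+L)/(\tau+N)$. Stirling's formula gives
$$Nf_\omega=\Big\{\frac{\tau_N\theta(1-\theta)}{2\pi y(1-y)h(1-h)}\Big\}^{1/2}\exp\{-N\,\mathrm{kl}(y,h)-\tau\,\mathrm{kl}(\theta,h)+R\}.$$
The Stirling remainder is positive and decreasing, and $L,N-L\ge1$. So $R$ is bounded above, and it is bounded below when $\tau\theta$ and $\tau(1-\theta)$ are at least $u$.

Since $h$ lies between $\theta$ and $y$, we have $h(1-h)\ge\min\{\theta(1-\theta),y(1-y)\}$. Now (4) and (5) follow from
$$2(y-h)^2\le\mathrm{kl}(y,h)\le\frac{(y-h)^2}{h(1-h)},\qquad N(y-h)^2+\tau(\theta-h)^2=\tau_N(y-\theta)^2 .$$
The case $\tau=\infty$ follows by taking limits. The last claim follows from $\Gamma(z+a)/\Gamma(z+1)\sim z^{a-1}$, which holds uniformly for bounded $a\ge0$. ∎

**Lemma 2.** *Suppose that $|\vartheta-1/2|\le\delta$ almost surely, and put $u=1/2-\delta>0$. Then $\mathcal M(A)$ is non-empty and compact, and its elements satisfy*
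$$|\theta-1/2|\le\delta,\qquad \rho\le t\le16\delta^2/u^3 .$$
*It is a single point if $n=2$ or $n\to\infty$.*

*Proof.* Fix $N$ and $\vartheta$, and let $F=E\log f_\omega(L\mid N)$. Let $L_j$ be the sum of the first $j$ of $N$ independent Bernoulli$(\vartheta)$ variables, and put $h_j=(\theta+tL_j)/(1+tj)$. The urn representation gives
$$F=\text{constant}+\sum_{j<N}E\{\vartheta\log h_j+(1-\vartheta)\log(1-h_j)\}.$$

First consider $\theta$. The score
$$\partial_\theta\log f_\omega=\sum_{j<L}\frac1{\theta+jt}-\sum_{j<N-L}\frac1{1-\theta+jt}\tag{6}$$
is strictly increasing in $L$, so for $N\ge1$ its mean is strictly increasing in $\vartheta$. At $\vartheta=\theta\ge1/2$ that mean equals
$$\sum_{j<N}E\Big[\frac1{1+tL_j/\theta}-\frac1{1+t(j-L_j)/(1-\theta)}\Big]\le0 .$$
The inequality holds because $Y/\theta$ precedes $(1-Y)/(1-\theta)$ in convex order for $Y\sim\mathrm{Bernoulli}(\theta)$, and convex order is preserved by independent sums. Thus $\partial_\theta F<0$ when $\theta>1/2+\delta$. By symmetry $\partial_\theta F>0$ when $\theta<1/2-\delta$.

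Now let $|\theta-1/2|\le\delta$. Differentiation gives
$$\partial_tF=-\sum_{j<N}\frac{E\phi(h_j)}{t(1+tj)},\qquad \phi(h)=\frac{(h-\vartheta)(h-\theta)}{h(1-h)}=\frac{\vartheta\theta}h+\frac{(1-\vartheta)(1-\theta)}{1-h}-1.\tag{7}$$
Since $\phi''\ge2u$,
$$E\phi(h_j)\ge\phi(Eh_j)+u\operatorname{Var}h_j\ge\frac{tj}{(1+tj)^2}\Big(\frac{tu^2}2-\frac{8\delta^2}u\Big).$$
Hence $\partial_tF<0$ for $N\ge2$ and $t>16\delta^2/u^3$. Averaging over $(N,\vartheta)$ shows that, for fixed $n$, every point outside the stated compact set is strictly worse than some point inside it.

For $n=2$, put $z=\theta(1-\theta)(1-\rho)$. The probabilities $\theta$, $1-\theta$, $\theta-z$, $2z$ and $1-\theta-z$ are affine in $(\theta,z)$, which ranges over a convex set. So $K_A$ is strictly concave in these coordinates.

For $n\to\infty$, only non-degenerate $\vartheta$ needs proof. The Beta laws form a regular exponential family, and $E(\log\vartheta,\log(1-\vartheta))$ is interior to its convex support. So $K_A$ is strictly concave in the natural parameters and has a unique maximizer. By Lemma 1, (3) and Hoeffding's inequality, $F+\log N\to\log\beta_\omega(\vartheta)$. The monotonicity just proved passes to this limit in its weak form, which places the unique maximizer in the stated set. ∎

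**Lemma 3.** *For each neighborhood $U$ of $\mathcal M(A)$ there is $c>0$ such that $\sup_{U^c}\Lambda_A\le e^{-ck}\sup_{\mathcal M(A)}\Lambda_A$ with probability tending to one.*

*Proof.* For fixed $n$, the average of $\log f_\omega$ over the samples is a finite sum of non-positive terms weighted by empirical frequencies. It therefore equals $\{1+o_P(1)\}K_A(\omega)$, uniformly in $\omega$. Also $K_A$ is continuous and tends to $-\infty$ as $\theta\to0$, $\theta\to1$ or $\rho\to1$. This proves the claim.

Let $n\to\infty$, write $\mathcal M(A)=\{\omega^\dagger\}$, and choose $u$ with $\vartheta\in[2u,1-2u]$. Call a sample regular if $N\ge e^{-H}|A|n/2$ and $y\in[u,1-u]$. A sample is irregular with probability at most $Ce^{-cn}$. By (3), the irregular samples add at most $o_P(k)$ to $\log\{\Lambda_A(\omega)/\Lambda_A(\omega^\dagger)\}$, uniformly in $\omega$.

Let $\hat K(\omega)$ be the average of $\log(Nf_\omega)$ over the regular samples. By (4),
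$$\hat K(\omega)\le C+\tfrac12\log(\tau\wedge n)-c(\tau\wedge n)\operatorname{ave}_i(y_i-\theta)^2.\tag{8}$$

If $\vartheta$ is non-degenerate, the last average is at least $\operatorname{Var}\vartheta-o_P(1)$. Then $\hat K\le K_A(\omega^\dagger)-1$ unless $\tau$ lies in a fixed compact subset of $(0,\infty)$. On such a subset $\hat K-K_A\to0$ uniformly in probability, by Lemma 1 and the law of large numbers for $\log y_i$ and $\log(1-y_i)$. Strict concavity completes this case.

If $\vartheta$ is degenerate, (5) gives $\hat K(\omega^\dagger)\ge\frac12\log n-O_P(1)$. Outside $U$, either $\tau\le C$ or $|\theta-\vartheta|\ge c$, and (8) is then bounded above by a constant. ∎

The next lemma is uniform over nodes. Put $R(\eta)=\{\omega:|\theta-1/2|\le\eta,\ \rho\le\eta\}$ and $\omega_\eta=(1/2,\eta^9)$.

**Lemma 4.** *There are absolute constants $\lambda,c>0$ such that, for all small $\eta$, all $\omega\notin R(\eta)$ and $|\vartheta-1/2|\le\delta\le\eta^6$,*
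$$E\{(f_\omega/f_{\omega_\eta})^\lambda\mid N,\vartheta\}\le\begin{cases}1+2\delta^2,&N=1,\\1-c\eta^2,&N\ge2.\end{cases}$$
*For $N\le\eta^{-3}$ the same holds with $(1/2,0)$ in place of $\omega_\eta$.*

*Proof.* We take $\lambda\le1/2$. For $N\le\eta^{-3}$ it suffices, by Jensen's inequality, to treat the exponent $1/2$. When $N=1$, the Cauchy–Schwarz inequality gives the bound $(1+4\delta^2)^{1/2}$.

Let $2\le N\le\eta^{-3}$. Comparing urn factors shows that the $\mathrm{Bin}(N,\vartheta)$ probabilities are at most $(1+C\eta^3)f_{\omega_\eta}$. The total variation distance between $f_\omega$ and $f_{\omega_\eta}$ is at least $\eta/4$. To see this, use the first draw if $|\theta-1/2|>\eta$. Otherwise use the probability $2\theta(1-\theta)(1-\rho)$ that the first two draws differ. The Hellinger affinity is thus at most $1-\eta^2/32$, and the expectation is at most $(1+C\eta^3)(1-\eta^2/32)$.

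Let $N>\eta^{-3}$. We claim that
$$\log(f_\omega/f_{\omega_\eta})\le C+\tfrac12\log\eta+CN(y-\vartheta)^2.\tag{9}$$
If $|y-1/2|\le\eta/2$, then (4) gives $Nf_\omega\le C/\eta$. For $\omega_\eta$ we have $\eta^{-3}/2\le\tau_N\le\min(N,\eta^{-9})$, so $\tau_N(y-1/2)^2\le2N(y-\vartheta)^2+2$. Now (9) follows from (5).

If $|y-1/2|>\eta/2$, use $f_\omega\le1$ and
$$-\log f_{\omega_\eta}\le C+\log N+CN(y-1/2)^2 .$$
This bound follows from (5) for $y\in[1/4,3/4]$ and from (3) otherwise. In this case $|y-1/2|\le2|y-\vartheta|$, and $N(y-\vartheta)^2\ge N^{1/3}/16$ absorbs both $\log N$ and $\log(1/\eta)$. This proves (9).

Hoeffding's inequality gives $E\exp\{N(y-\vartheta)^2\}\le3$. For a small absolute $\lambda$ the expectation in the lemma is therefore at most $C\eta^{\lambda/2}\le1/2$. ∎

### S2: Posterior concentration on the infinite tree

Fix a small $\eta_0$ such that Lemma 4 applies, $\rho>2\eta_0$ in all states below $J$, and $\eta_0\le\rho_*$ if $J<I$. Put $\eta_m=\eta_0(m+1)^{-2}$ and $\delta_m=H2^{-\alpha m}/4$.

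Since $\alpha>1/2$, there is $M$, at least the level of $B$, such that
$$\delta_m\le\eta_m^6,\qquad e^H2^m\delta_m^2\le\eta_m^3\qquad(m\ge M).\tag{10}$$
If $J=I$, enlarge $M$ so that $n\le\eta_M^{-3}$. If $B=\Omega$, $J<I$ and $H$ is small, we may take $M=0$.

**Lemma 5.** *Assume (H) with $\alpha>1/2$. Fix $x\in B$ and let $A_m$ be the level-$m$ node containing it. Put $w=q(x)^2+v(x)$ and $G=\{\omega(A_m)\in R(2\eta_m)\text{ for all }m\ge M\}$.*

*(a) $E\{(1+w)1_{G^c}\mid X\}\to0$ in probability.*

*(b) If $J<I$ and $m\ge M$ is fixed, then $\Pi\{\omega(A_m)\in U\mid X\}\to1$ in probability for each neighborhood $U$ of $\mathcal M(A_m)$. For an unrestricted prior this holds for every $A_m\subseteq B$.*

*Proof.* Let $s$ denote the pair ($\nu$-state, $\tau$-state), ordered coordinatewise, and put $s^*=(1,J)$. Let $\Gamma(s,s')$ be the joint transition probability, and $\gamma$ the smallest positive joint initial or transition probability.

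Let $Z_A(s)$ be the prior mean of $\Lambda_A$ in state $s$. Let $\Psi_A(s)$ be the prior mean of $\prod_{A'\subseteq A}\Lambda_{A'}$ given that the parent of $A$ has state $s$. Then
$$\Psi_A(s)=\sum_{s'\ge s}\Gamma(s,s')Z_A(s')\Psi_{A_\ell}(s')\Psi_{A_r}(s').\tag{11}$$
The term $s'=(I,I)$ shows that $\Psi_A\ge\gamma$. Also $\Psi_A(s)\le\gamma^{-1}\Psi_A(\tilde s)$ whenever $\tilde s\le s$.

Choose $a_0=1/(1+2\alpha)<a_1<1/2$. Put $m_j=\lceil a_j\log_2(kn)\rceil$ for $j=0,1$, and $T_k=k^{1/2-a_1}$.

*Step 1: a deterministic comparison.* Let $\epsilon=(kn)^{-2}$ and $\omega'\in(1-\epsilon)\omega+\epsilon[0,1]^2$. Apart from binomial coefficients, the likelihood at a node is a product of at most $kn$ factors of the form
$$\theta,\qquad 1-\theta,\qquad\frac{(1-\rho)\theta+\rho L_j}{1+(j-1)\rho},\qquad\frac{(1-\rho)(1-\theta)+\rho(j-L_j)}{1+(j-1)\rho},$$
with $1\le j<n$. Passing from $\omega$ to $\omega'$ multiplies each factor by at least $(1-\epsilon)^2/(1+n\epsilon)$. Hence
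$$\Lambda_A(\omega')\ge c\Lambda_A(\omega).\tag{12}$$

In $\nu$-state 1, every $\theta$-interval of length $\epsilon$ has probability at least $c\epsilon^C$. With $\Lambda_A^*=\sup_{\rho\le\rho_*}\Lambda_A$, condition (P2) and (12) therefore give, for all nodes and all data,
$$\Lambda_A^*\le k^CZ_A(s^*),\qquad Z_A(s)\le k^CZ_A(s\wedge s^*).\tag{13}$$
For the second inequality, use the first if the $\tau$-state is at least $J$, and otherwise perturb only $\theta$.

*Step 2: intermediate levels.* Let $A\subseteq B$ have level $M\le m<m_1$. By (H),
$$\Pr(N=1)\le2e^H2^m\Pr(N=2),\qquad k\Pr(N\ge2)\ge ck\min(1,n2^{-m})^2\ge cT_k^2 .$$
Lemma 4, (10) and Markov's inequality give, for each $\omega\notin R(\eta_m)$,
$$\Pr\{\Lambda_A(\omega)\ge e^{-2T_k}\Lambda_A^*\}\le\exp(2\lambda T_k-c\eta_m^2T_k^2).$$
Here the reference point is $(1/2,0)$ if $J=I$ and $\omega_{\eta_m}$ otherwise.

Note that $\eta_m\ge c/\log^2k$. Take a union bound over these nodes and over a grid of mesh $\epsilon/2$, both of polynomial size in $k$, and apply (12). With probability tending to one, all these nodes satisfy
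$$\sup_{\omega\notin R(2\eta_m)}\Lambda_A(\omega)\le e^{-T_k}\Lambda_A^*.\tag{14}$$

*Step 3: deep levels.* Let $A\subseteq B$ have level at least $m_0$. Let $\Pr_A$ be the law of the data when each $p_i$ is replaced on $A$ by its average over $A$. Given the $p_i$, the likelihood ratio of the true law to this law has second moment at most $\exp(Ckn|A|^{1+2\alpha})\le C$ under $\Pr_A$. Hence, for every event $E$,
$$\Pr(E)\le C\Pr{}_A(E)^{1/2}.\tag{15}$$
Under $\Pr_A$ the points in $A$ are uniform given their counts, so $\prod_{A'\subseteq A}\Lambda_{A'}$ has mean at most one.

Let $Y\ge0$ be a function of the states and parameters in the subtree at $A$, and let $\mathcal F_A$ be generated by those outside it. Write $E_s$ for prior expectation given parent state $s$. Bayes' formula, the bound $\Psi_A\ge\gamma$, Markov's inequality and (15) give
$$E(Y\mid X,\mathcal F_A)\le\gamma^{-1}\sum_sE_s\Big(Y\prod_{A'\subseteq A}\Lambda_{A'}\Big)=O_P\big(\max_sE_sY\big).\tag{16}$$
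The middle expression depends only on the data.

Define $r_A=\max_s\Psi_A(s)/\Psi_A(s^*)$. The same argument gives $\Pr\{r_A>(kn)^2\}\le C/(kn)$. There are at most $2(kn)^{1/2}$ nodes at level $m_1$. So, with probability tending to one, $r_A\le(kn)^2$ at all of those that lie in $B$.

*Step 4: dependence between states.* Work on the events of Steps 2 and 3, and let $A\subseteq B$ have level $M\le m<m_1$. In (11), the terms with $s'\ge s^*$ sum to at most $\gamma^{-1}\Psi_A(s^*)$. Every other term has $\rho>2\eta_0$, so (13) and (14) give $Z_A(s')\le k^Ce^{-T_k}Z_A(s^*)$. Therefore
$$r_A\le\gamma^{-1}\big(1+k^Ce^{-T_k}r_{A_\ell}r_{A_r}\big).$$
Induction upward from level $m_1$ gives $r_A\le2/\gamma$ at all these nodes, for large $k$.

For any node $A$ of level $m$ and any set $E$, we next show that
$$\Pi\{\omega(A)\in E\mid X\}\le k^{C(m+1)}\,r_{A_\ell}r_{A_r}\,\sup_E\Lambda_A/\Lambda_A^*.\tag{17}$$
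Expand the numerator of this posterior probability over the at most $I^{2(m+1)}$ state sequences $s_0\le\dots\le s_m$ from the root to $A$. Compare each term with the term of the denominator that has states
$$s_0\wedge s^*,\ \dots,\ s_{m-1}\wedge s^*,\ s^*.$$
Each transition and each subtree branching off the path costs at most $\gamma^{-1}$. Each ancestor costs at most $k^C$, by (13). The node $A$ costs at most $k^C\sup_E\Lambda_A/\Lambda_A^*$, and its two subtrees cost at most $r_{A_\ell}r_{A_r}$. This proves (17).

Part (b) follows from (17) and Lemma 3, because Lemma 2 and (10) place $\mathcal M(A_m)$ in $\{\rho\le\rho_*\}$. For an unrestricted prior, $\rho_*=1$ and $s^*$ is the least state. Then $r_A\le\gamma^{-1}$ everywhere, and no restriction on the level is needed.

Let $G_1$ be defined like $G$, using only the levels $M\le m<m_1$. Since $m_1=O(\log k)$, (14) and (17) also give
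$$\Pi(G_1^c\mid X)\le e^{-T_k/2}.\tag{18}$$

*Step 5: moments.* Write $w=\prod_mw_m$, where $w_m\le4$ is four times the second moment, given $\omega(A_m)$, of a new sample's split towards $x$. Given only the states, that split has prior mean $1/2$ and lies strictly between 0 and 1. So the $w_m$ are conditionally independent, with prior means at most some $\bar w\in[1,2)$.

Put $W=\prod_{m\ge m_1}w_m$, and let $\zeta$ be the first level at which $A_m$ has state $(I,I)$. By (P1), the probability of avoiding that state for $j$ steps is at most $C(j+1)^I2^{-j}$. Thus the prior mean of $W$ is bounded, given any state of the parent of $A_{m_1}$. Given any state $s$ of the parent of $A_{m_0}$,
$$E_s\{(1+W)1_{\zeta>m_1}\}\le C\sum_{j>m_1}\bar w^{\,j-m_1}(j-m_0+1)^I2^{-(j-m_0)}\to0,$$
because $m_1-m_0\to\infty$.

The product $\prod_{m<m_1}w_m$ is always at most $k^C$, and on $G_1$ it is at most $C$. Also $G_1\cap\{\zeta\le m_1\}\subseteq G$. Applying (16) at $A_{m_1}$ gives
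$$E\{(1+w)1_{G^c}\mid X\}\le k^C\,\Pi(G_1^c\mid X)\,O_P(1)+C\,E\{(1+W)1_{\zeta>m_1}\mid X\}.$$
The first term tends to zero by (18), and the second by (16) at $A_{m_0}$. This proves (a). ∎

### S3: Proofs of theoretical results

**Proof of Theorem 1: Posterior limit.** By Lemma 2, the products defining $\mathcal L(x)$ converge uniformly over all choices of maximizers, and $\mathcal L(x)$ is bounded. On $G$, the pair $(q(x),v(x))$ is bounded. Moreover, for large $m$, the levels beyond $m$ contribute $O(1/m)$ to $\log q(x)$ and to the sum in (1).

Under either hypothesis on the prior, Lemma 5(b) applies to each of the first $m$ levels. Letting $k\to\infty$ and then $m\to\infty$ shows that the posterior expected distance on $G$ tends to zero. Since $q(x)+v(x)\le1+w$, Lemma 5(a) handles $G^c$. The uniqueness statement comes from Lemma 2. ∎

**Proof of Theorem 2: Inconsistency.** Fix $m\ge M$ and $x\in B$. We claim that, with posterior probability tending to one, the levels from $m$ onward contribute at most $C4^{-\alpha m}$ to the sum in (1), where $C$ does not depend on $x$ or $m$.

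If $J=I$, these levels contribute nothing on $G$. If $J<I$, choose $m'>m$ with $1/m'\le4^{-\alpha m}$. The levels beyond $m'$ contribute at most $C/m'$ on $G$. Lemmas 5(b) and 2 control the finitely many levels between $m$ and $m'$. This proves the claim.

Put $V_0=\log(1+\mathrm{cv}_0^2)$, and let $\mathcal C\subseteq B$ be the set of points of consistency. Two points in the same level-$m$ node share all the terms of (1) from levels less than $m$. Therefore
$$|V_0(x)-V_0(y)|\le C4^{-\alpha m}\quad\text{for }x,y\in\mathcal C\text{ in the same level-}m\text{ node}.\tag{19}$$

For (b), continuity extends (19) to the closure of each such node. The oscillation of $V_0$ on $B$ is then at most $C2^m4^{-\alpha m}$, which tends to zero.

For (a), the set in question is covered by the countably many sets
$$\mathcal C_j=\{x\in\mathcal C:\ |V_0(y)-V_0(x)|\ge|y-x|/j\ \text{ for all }y\in B\text{ with }|y-x|\le1/j\}.$$
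Fix $1<\sigma<2\alpha$. By (19), for all large $m$ the intersection of $\mathcal C_j$ with a level-$m$ node has diameter at most $Cj4^{-\alpha m}<2^{-\lceil\sigma m\rceil}$. It therefore meets at most two nodes of level $\lceil\sigma m\rceil$.

Iterating $r$ times covers $\mathcal C_j$ by $2^{m+r}$ intervals of length at most $2^{-\sigma^rm}$. For every $d>0$ we have $2^{m+r}2^{-d\sigma^rm}\to0$ as $r\to\infty$. So $\mathcal C_j$ has Hausdorff dimension zero.

For (c), at a node with non-degenerate $\vartheta$ the maximizer satisfies
$$E\log\vartheta=\psi(\tau\theta)-\psi(\tau),\qquad E\log(1-\vartheta)=\psi\{\tau(1-\theta)\}-\psi(\tau),\tag{20}$$
where $\psi$ is the digamma function. Define $\vartheta_x$ as we did $\theta_x$. Since $0<\log z-\psi(z)<1/z$, Lemma 2 gives
$$|\log\theta_x(A)-E\log\vartheta_x(A)|\le C|A|^{2\alpha}.$$
This is trivially true at degenerate nodes as well.

By (H), $\log p(x)-\log\{P(A_m)/|A_m|\}=\sum_{l\ge m}\log2\vartheta_x(A_l)$, with uniform convergence. Applying the first part of the proof to $\log q$ now gives (19) for the function $\log\bar p-E\log p$, on the set where the posterior is consistent for the mean. The rest of the argument is unchanged. ∎

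**Proof of Proposition 1: Sharpness of the exponent.** Put $\varrho_A=e^{|A|}-1$ if $A$ is a right child, and $\varrho_A=0$ otherwise. Then $\varrho_A\le e^{1/2}-1<1$. Let $\vartheta(A)=(1\pm\varrho_A^{1/2})/2$, with independent fair signs.

The resulting density satisfies (H) with $\alpha=1/2$. It has $\bar p=1$ and $1+\mathrm{cv}_0(x)^2=\prod_{A\ni x}(1+\varrho_A)=e^x$. The split $\vartheta(A)$ is independent of $N$, and for $N\le2$ the law of $L$ given $N$ is exactly $f_{(1/2,\varrho_A)}$. Hence $\mathcal M(A)=\{(1/2,\varrho_A)\}$ and $\mathcal L(x)=\{(1,v_0(x))\}$.

It remains to check Theorem 1 for this population. Its proof used $\alpha>1/2$ in only two places.

First, the second condition in (10) controlled the samples with $N=1$. Here a single point goes left with probability exactly $1/2$, so the expectation in Lemma 4, averaged over $\vartheta$, is at most one. That condition is therefore unnecessary.

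Second, we needed (15) with some $a_0<1/2$. Here the marginal density of a pair $(x,y)$ is $\prod_{A'\ni x,y}(1\pm\varrho_{A'})$, with a minus sign at the node that separates the two points. Flattening on $A$ deletes the factors with $A'\subseteq A$. The likelihood ratio is thus 1 off $A\times A$ and $1+O(|A|)$ on it. For $k$ samples its second moment is at most $\exp(Ck|A|^4)$, so $a_0=1/4$ suffices. ∎

**Proof of Theorem 3: The square function.** At each node, $2\vartheta-1=\epsilon d_A/(1+\epsilon g_A)$. By Lemma 2, every maximizer has $|\theta-1/2|\le C\epsilon|A|^\alpha$ and $t\le C\epsilon^2|A|^{2\alpha}$. These bounds are summable along branches, uniformly in $x$. In view of (1), it suffices to prove at each fixed node that
$$t=\epsilon^2Ed_A^2+o(\epsilon^2).\tag{21}$$

Let $n$ be fixed. Since $EL=E(N-L)$, setting the mean of (6) to zero gives $\theta=1/2+O(t)=1/2+O(\epsilon^2)$. The function $\partial_tF$ in (7) is smooth near $(\theta,\vartheta,t)=(1/2,1/2,0)$. At $t=0$ it equals $\binom N2(\vartheta-\theta)^2/\{\theta(1-\theta)\}$, and its $t$-derivative at $(1/2,1/2,0)$ is $-\binom N2$.

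Also $E\{\binom N2\mid p\}=\binom n2|A|^2\{1+O(\epsilon)\}$. At a maximizer, therefore,
$$\partial_tK_A=\tbinom n2|A|^2\{\epsilon^2Ed_A^2-t+o(\epsilon^2)\}.$$
This derivative is zero if $t>0$ and non-positive if $t=0$. Either case gives (21).

Let $n\to\infty$. If $\vartheta$ is degenerate, then $\vartheta=E\vartheta=1/2+O(\epsilon^2)$. So $Ed_A^2=O(\epsilon^2)$, and (21) holds with $t=0$. Otherwise insert $\psi(z)=\log z-1/(2z)+O(z^{-2})$ in (20). The first equation gives $\theta=1/2+O(\epsilon^2)$. Weighting the two equations by $\theta$ and $1-\theta$ gives $E\,\mathrm{kl}(\theta,\vartheta)=t/2+O(t^2)$. The left side is $\epsilon^2Ed_A^2/2+o(\epsilon^2)$, which proves (21). ∎

### S4: Derivation of the sharp constant

**Proof of Theorem 4: Largest misplaced fraction.** Since $\int S^2=\int Eg^2$, the left side of the inequality equals $\int(Eg^2-S^2)_+$.

*A majorant.* Fix $\xi$, and write $a=a_\xi$, $b=b_\xi$ and $\kappa_\xi=1/D(\xi)$. Put $\chi(r)=(\xi e^r/r)^{1/2}$, so that
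$$\chi(a)=\chi(b)=1,\qquad\chi'=\frac{(r-1)\chi}{2r},\qquad D(\xi)=\int_a^b\frac{\chi}{2r}\,dr .$$
Splitting the integral at 1 gives $D(\xi)\ge1-\chi(1)+\frac12\chi(1)\log b$. This exceeds one when $b>e^2$, so $\kappa<1$.

Define a convex $C^1$ function $h$ by setting $h=-\kappa_\xi$ for $r\le a$, $h''=\kappa_\xi\chi/(2r)$ on $(a,b)$, and $h''=0$ beyond $b$. Then $h'=1$ beyond $b$. The function $h+(1-r)h'$ has derivative $(1-r)h''$. It therefore equals $-\kappa_\xi\chi$ on $[a,b]$ and $-\kappa_\xi$ elsewhere. In particular $h=r-1-\kappa_\xi$ for $r\ge b$. Together with convexity, this gives
$$h(r)\ge(r-1)_+-\kappa_\xi,\qquad h+(1-r)h'+2rh''\le0,\tag{22}$$
with equality in the second relation on $(a,b)$.

*The upper bound.* Regard $g(x)$ as an element of the Hilbert space of square-integrable random variables. For uniform $x$, its dyadic averages form a martingale with increments $\pm d_A$ and fair signs. By $L^2$ approximation we may assume that there are finitely many steps.

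Embed this martingale in a continuous martingale $Y$ started at zero. At node $A$, run a unit-speed Brownian motion in the direction of $d_A$ until it has moved by $\pm d_A$. If $d_A=0$, choose the child by a coin toss. The duration of the step has mean $\|d_A\|^2$ and is independent of the exit side. Hence the total duration $T$ has conditional mean $S^2$ given the signs. Jensen's inequality gives
$$\int(Eg^2-S^2)_+\le E(\|Y_T\|^2-T)_+,\qquad ET=\int Eg^2 .$$

Put $r_t=\|Y_t\|^2/t$. By Itô's formula and $h''\ge0$, the drift of $t\,h(r_t)$ is at most the second expression in (22), evaluated at $r_t$. To justify the formula one may mollify $h$, which perturbs that inequality by a uniformly vanishing amount.

The martingale part has a bounded integrand, $ET<\infty$, and $|t\,h(r_t)|\le C(\|Y_t\|^2+t)$. Hence $E\{Th(r_T)\}\le0$. The first relation in (22) now gives $E(\|Y_T\|^2-T)_+\le\kappa_\xi ET$. Take the infimum over $\xi$.

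*Sharpness.* Put $\mu=(1-a)(b-1)/(b-a)$. As $\xi$ varies, $\mu$ takes every value in $(0,1)$. Choose $\xi$ so that $\mu$ is any prescribed number in $(0,\kappa)$.

On $[a,b]$ the convex function $h$ lies below its chord, so
$$\tilde h(r)=\frac{b-1}{b-a}(r-1)-h(r)\ge\kappa_\xi-\mu>0 .$$
Both $h$ and $r-1$ solve the differential equation in (22) on $(a,b)$, and hence so does $\tilde h$.

Start a real Brownian motion at $Y_1=\pm1$, with a fair sign. Let $T$ be the first time after 1 at which $r_t=Y_t^2/t$ leaves $(a,b)$. Up to $T$, the process $t\,\tilde h(r_t)$ is a positive local martingale. Thus $ET\le\tilde h(1)/(\kappa_\xi-\mu)<\infty$. Wald's identity $EY_T^2=ET$ reads
$$(1-a)E(T;\,r_T=a)=(b-1)E(T;\,r_T=b),$$
and so $E(Y_T^2-T)_+=\mu ET$.

After the first step $\pm1$, replace $Y$ by a simple random walk with steps $\pm\eta$ at time intervals $\eta^2$. Stop it on leaving the same region or at a fixed time $K$. This is a finite dyadic martingale, and its $S^2$ equals the stopping time.

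The Brownian exit time is almost surely a continuous function of the path, because the boundary is smooth and is crossed immediately after it is hit. By Donsker's theorem and bounded convergence, followed by dominated convergence as $K\to\infty$, the terminal functions $\varphi$ of these martingales have ratios $\int(\varphi^2-S^2)_+/\int\varphi^2$ approaching $\mu$.

Finally, the map from $\varphi$ to its square function is 1-Lipschitz in $L^2$. We may therefore replace $\varphi$ by a smooth function of mean zero and take $g=Z\varphi$. Since $\mu<\kappa$ was arbitrary, the constant is best possible. ∎
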